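# Which sparse ranking vectors can be estimated in a high dimension low sample size context?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variables in a two-class problem are often ranked by a vector $f(\Sigma)(\mu_1-\mu_0)$. The mean difference, Fisher's direction, its ridge version and the eigenvector of the canonical correlation matrix all have this form. We determine, for every positive continuous $f$, when a sparse vector of this kind can be estimated from $n=o(d)$ observations, assuming only bounds on the eigenvalues of $\Sigma$. For bounded sparsity, the condition $\log d=o(n)$ guarantees consistency exactly when $1/f$ is affine. For other rational $f$ we find the minimax rate. For non-rational $f$, which includes the canonical eigenvector, consistency is possible if and only if $n=d^{1-o(1)}$, even when just two entries are nonzero. Below this threshold we obtain the exact limit of the minimax angle. It is the value of a rational approximation problem, and an explicit estimator attains it. We also find the exact limiting minimax error probability under each of these sparsity assumptions.

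*AMS subject classifications:* 62H30, 62H20, 62C20

*Keywords:* Canonical correlations; Consistency; High dimension low sample size; Minimax angle; Rational approximation; Variable ranking

## 1. Introduction

Let $X$ be an observation from one of two populations $N_d(\mu_1,\Sigma)$ and $N_d(\mu_0,\Sigma)$, and put $\alpha=\mu_1-\mu_0$. With equal prior weights, the best rule decides by the sign of
$$\delta(X)=\Big(X-\tfrac12(\mu_1+\mu_0)\Big)^T\Sigma^{-1}\alpha .$$
It errs with probability $\Phi(-\Delta/2)$, where $\Delta^2=\alpha^T\Sigma^{-1}\alpha$ and $\Phi$ is the standard normal distribution function.

In a high dimension low sample size (HDLSS) problem, $d$ is much larger than the sample size $n$, and $\Sigma$ cannot be estimated. Bickel and Levina [1] analyze the naive Bayes rule, which keeps only the diagonal of $\Sigma$, and Fan and Fan [4] combine it with a ranking of the variables. Tamatani, Koch and Naito [14], building on [9], obtain two ranking vectors from a canonical correlation analysis of $X$ and its label:
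$$p\propto\Sigma^{-1/2}\alpha,\qquad b=\Sigma^{-1}\alpha .$$
They replace $\Sigma$ by its diagonal and give growth conditions under which the resulting naive vectors are HDLSS consistent in the sense of Jung and Marron [8]. They suggest generalized inverses and regularization as ways of retaining the correlations. This leaves open whether $p$ itself can be recovered by any method.

For $b$ the answer is well understood. If $b$ has $s$ nonzero entries, it can be estimated once $s\log d=o(n)$, with no structural assumption on $\Sigma$; see Cai and Liu [2] and Cai and Zhang [3]. The vector $p$ has its own appeal, since the squared entries of $\Sigma^{-1/2}\alpha$ divide $\Delta^2$ among the variables. Its standardized form is the CAT score of Zuber and Strimmer [17], which is used for gene ranking. We know of no corresponding theory for a sparse $p$.

The closest results concern scalar functionals without sparsity. Verzelen and Gassiat [16] show that an unknown covariance obstructs estimation of the explained variance in regression. Kong and Valiant [10] estimate this quantity by replacing $\Sigma^{-1}$ with a polynomial in $\Sigma$. Their approximation error at degree $k$ decays like $e^{-k/\sqrt K}$, where $K$ is the condition number, and they prove lower bounds on the sample size. Hong, Li and Pan [7] use spectral moments to estimate quadratic forms in $\Sigma^{-1}$ when $d\asymp n$.

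Our aim is to settle the question for all vectors $f(\Sigma)\alpha$ at once. Under sparsity, the relevant approximations turn out to be rational rather than polynomial. This explains the success of sparse discriminant analysis, since $1/x$ is a rational function of the lowest order. It also shows that no generalized inverse or regularization can estimate $p$ consistently when $d\ge n^{1+c}$. The upper and lower bounds on the limiting angle agree, including the constant. For $p$, the degree needed for a given angle grows like $K^{1/6}$, whereas polynomial approximation requires $K^{1/2}$.

Section 2 defines the ranking vectors, and Section 3 derives the approximation problem. Section 4 contains the main theorems, and Section 5 applies them to $p$. Sections 6 and 7 treat error probabilities and feature selection. Section 8 gives examples, and Section 9 concludes. Proofs are in the Appendix.

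## 2. Ranking vectors and canonical correlations

Fix $K>1$. After a change of units, two-sided bounds on the eigenvalues take the form $I\le\Sigma\le KI$. A *filter* is a continuous function $f:[1,K]\to(0,\infty)$, and its *ranking vector* is
$$q=f(\Sigma)\alpha .$$
Throughout, $g=1/f$.

The canonical correlation matrix $C$ of [14] satisfies $CC^T\propto\Sigma^{-1/2}\alpha\alpha^T\Sigma^{-1/2}$. Its eigenvector $p$ therefore has the filter $x^{-1/2}$, and the canonical vector $b$ has the filter $x^{-1}$. Ridge regularization gives $(x+\lambda)^{-1/2}$ and $(x+\lambda)^{-1}$. The constant filter gives $\alpha$, which has the same support as both naive vectors.

For an integer $r\ge0$ we always write
$$k=\lceil r/2\rceil,\qquad l=\lfloor r/2\rfloor .$$
Let $\mathcal P_r$ be the set of pairs of real polynomials $(P,Q)$ with $\deg P\le k$ and $\deg Q\le l$.

**Definition 1.** The *order* $r(f)$ is the least $r$ such that $f=Q/P$ for some $(P,Q)\in\mathcal P_r$. If $f$ is not rational, then $r(f)=\infty$.

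Thus $r(f)\le1$ means that $1/f$ is affine, and $r(f)\le2$ means that $f$ is a ratio of affine functions.

## 3. An estimating equation and its derivation

If $f=Q/P$, then $q$ solves $P(\Sigma)w=Q(\Sigma)\alpha$, an equation that involves only low powers of $\Sigma$. For a general filter we look for the best equation of this form.

**Definition 2.** Let $\rho_r(f)$ be the infimum of those $\rho\ge0$ for which some $(P,Q)\in\mathcal P_r$ satisfies
$$P\ge1\quad\text{and}\quad (P-Q/f)^2\le4\rho\,(P-1)\qquad\text{on }[1,K]. \tag{1}$$

**Lemma 1.** *The infimum is attained, and $\rho_r(f)<1$. Moreover, $\rho_r(f)\downarrow0$ as $r\to\infty$, and $\rho_r(f)=0$ if and only if $r\ge r(f)$.*

Condition (1) says that, at every $x\in[1,K]$,
$$(P-1)z^2-(P-Qg)zy+\rho y^2\ge0\qquad\text{for all real }y,z. \tag{2}$$
Let $y$ and $z$ be the coordinates of $q$ and $q-w$ along an eigenvector of $\Sigma$. Summing over an eigenbasis gives, for every $w\in\mathbb R^d$,
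$$\|q-w\|^2\le\rho\|q\|^2-(q-w)^T\{P(\Sigma)w-Q(\Sigma)\alpha\}. \tag{3}$$
The residual of the equation enters (3) only in the direction $q-w$. When $q$ and $w$ are sparse, this component can be estimated even though the whole residual cannot.

## 4. Asymptotics for the ranking vectors

### 4.1. The empirical setting

We let $n=n_0+n_1$ and $d$ tend to infinity. The sparsity $s$ and the signal strength $C_d$ may vary with them.

**Condition A.** The data are independent samples of sizes $n_1$ and $n_0$ from the two populations, and $n_0/n_1$ is bounded away from $0$ and $\infty$.

**Condition B.** $C_d\ge1$, and $2\le s\le d^{1-c_0}$ for a fixed $c_0>0$.

**Condition C.** $\log d=o(n)$ and $n=o(d)$.

Condition C is the growth condition of [14]. The parameter space is
$$\Gamma_f=\{\theta=(\mu_1,\mu_0,\Sigma):\ I\le\Sigma\le KI,\ \ \|\alpha\|^2\ge C_d,\ \ \|f(\Sigma)\alpha\|_0\le s\},$$
where $\|\cdot\|_0$ counts nonzero entries. For $r\ge1$ put
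$$\varepsilon_r^2=\frac{s\log d}{n}\left\{\Big(\frac dn\Big)^{k-1}+\frac1{C_d}\Big(\frac dn\Big)^{l}\right\}. \tag{4}$$
This quantity increases with $r$.

An orthogonal transformation within each sample produces $\hat\alpha=\hat\mu_1-\hat\mu_0$ and $n-2$ residual vectors. The residuals are independent $N_d(0,\Sigma)$ vectors, independent of $\hat\alpha$. Form $k$ disjoint groups of $\lfloor(n-2)/k\rfloor$ residuals, and let $S_1,\dots,S_k$ be their second moment matrices. For a polynomial $P=\sum_ja_jx^j$ of degree at most $k$, put
$$\hat P=a_0I+\sum_{j\ge1}a_jS_1\cdots S_j .$$

Let $(P,Q)$ attain $\rho_r(f)$. Let $\hat a$ be the Euclidean norm of the $s$ entries of $\hat\alpha$ that are largest in absolute value, and write $\|w\|_*=\|w\|+s^{-1/2}\|w\|_1$. We define $\hat q$ to be any stationary point of
$$\tfrac12w^T\hat Pw-w^T\hat Q\hat\alpha+\frac{C_0\varepsilon_r\hat a}{\sqrt s}\|w\|_1
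\qquad\text{on }\{w:\|w\|_*\le4\hat a\max f\}, \tag{5}$$
where $C_0$ is a sufficiently large constant. A point is stationary if the derivative in every feasible direction is nonnegative. The use of a side constraint with an indefinite matrix follows Loh and Wainwright [13].

### 4.2. Asymptotic behavior of the angle

**Definition 3.** The *minimax angle* is
$$\mathcal A_f=\inf_{\hat q}\sup_{\theta\in\Gamma_f}E_\theta\,\angle(\hat q,q),$$
where the infimum is over all estimators and $\angle(0,q)=\pi/2$. We say that $f$ *admits HDLSS consistent estimation* if $\mathcal A_f\to0$.

In the following theorems, constants may depend on $f$, $K$, $r$ and the constants in Conditions A and B.

**Theorem 1.** *Assume Conditions A–C and fix $r\ge1$. There are $c,C>0$ such that, if $\varepsilon_r\le c$ and $\theta\in\Gamma_f$, then with probability at least $1-C/d$ every stationary point of (5) satisfies*
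$$\|\hat q-q\|\le\big(\sqrt{\rho_r(f)}+C\varepsilon_r\big)\|q\| .$$

The main result is that no estimator achieves a smaller limiting angle.

**Theorem 2.** *Assume Conditions A–C. If $\varepsilon_r\to0$ and $\varepsilon_{r+1}\to\infty$ for some $r\ge1$, then*
$$\mathcal A_f\longrightarrow\arcsin\sqrt{\rho_r(f)} .$$

For a rational filter this limit vanishes once $r\ge r(f)$, and the second term in Theorem 1 is then sharp.

**Theorem 3.** *Assume Conditions A–C, and suppose that $n\le d^{1-c_1}$ for a fixed $c_1>0$. If $1\le r(f)<\infty$, then*
$$\mathcal A_f\asymp\min\{1,\varepsilon_{r(f)}\}.$$

**Theorem 4.** *Assume Conditions A–C, and let $f$ be nonconstant.*

1. *A rational $f$ admits HDLSS consistent estimation if and only if $\varepsilon_{r(f)}\to0$.*
2. *A non-rational $f$ admits HDLSS consistent estimation if and only if $\log n/\log d\to1$.*

**Corollary 5.** *Fix $s\ge2$. Conditions A–C guarantee HDLSS consistent estimation if and only if $1/f$ is affine. Together with $d=O(nC_d)$, they guarantee it if and only if $f$ is a ratio of affine functions.*

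For $f(x)=1/x$, Theorem 3 gives the familiar rate $(s\log d/n)^{1/2}$. The ratio $d/(nC_d)$, which governs consistency in [14], reappears in (4). Making it small gains one order and no more.

## 5. Asymptotics for the eigenvector

The filter $x^{-1/2}$ is not rational. By Theorem 4, the vector $p$ can be estimated consistently only when $d=n^{1+o(1)}$. This holds for $s=2$, however large $C_d$ is. The same is true of the regularized eigenvector for any fixed $\lambda$. The next theorem describes the limiting angle.

**Theorem 6.** *For $f(x)=x^{-1/2}$, all $K>1$ and all $r\ge0$,*
$$\frac12\exp\Big\{-\frac{7(r+1)}{(\sqrt K-1)^{1/3}}\Big\}\le\rho_r(f)\le16\exp\Big\{-\frac{2(r+1)}{K^{1/6}}\Big\}.$$

Hence, for $K\ge4$, the least order that gives a small angle $\phi$ is $r\asymp K^{1/6}\log(1/\phi)$. If $P$ is restricted to be constant, (1) becomes the problem of relative polynomial approximation of $x^{-1/2}$. By Markov's inequality for polynomials, this requires a degree of order at least $K^{1/2}$.

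## 6. Relation to error probability

In [14], the vector $b$ serves both for ranking and for discrimination. We now ask what each sparsity assumption is worth for discrimination.

Fix $\Delta>0$. Define $\Gamma_f(\Delta)$ like $\Gamma_f$, with $\alpha^T\Sigma^{-1}\alpha=\Delta^2$ in place of $\|\alpha\|^2\ge C_d$. Let $W(\hat\delta,\theta)$ be the average of the two conditional error probabilities of a rule $\hat\delta$, and put
$$\kappa_f=\max_{[1,K]}xf(x)\Big/\min_{[1,K]}xf(x).$$

**Theorem 7.** *Assume Conditions A and C, and let $s\log d=o(n)$. With the infimum taken over all rules, linear or not,*
$$\inf_{\hat\delta}\sup_{\theta\in\Gamma_f(\Delta)}E_\theta W(\hat\delta,\theta)\longrightarrow\Phi\Big(-\frac{\Delta\sqrt{\kappa_f}}{1+\kappa_f}\Big).$$

The Bayes error is therefore attainable only when $f\propto1/x$. For $f=1$ we have $\kappa_f=K$, and the limit contains the Kantorovich factor found in [1] for the naive Bayes rule. No rule improves on this factor, even when $\alpha$ is sparse. For a sparse $p$, the same formula holds with $\kappa_f=\sqrt K$.

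## 7. Feature selection

The estimator leads to the following procedure.

**Step 1.** Choose $r$ so that $\varepsilon_r$ is small.

**Step 2.** Find an optimal pair in (1). For fixed $\rho$ the constraints are convex.

**Step 3.** Compute $\hat P$, $\hat Q\hat\alpha$ and a stationary point $\hat q$ of (5).

**Step 4.** Select the set $\hat S$ of the $s$ variables with the largest $|\hat q_j|$.

The share of the ranking vector that a selection misses is
$$\mathcal L(\hat S)=\sum_{j\notin\hat S}q_j^2\Big/\|q\|^2 .$$

**Corollary 8.** *Under the assumptions of Theorem 2, Steps 1–4 give $\sup_{\Gamma_f}E\mathcal L(\hat S)\le2\rho_r(f)+o(1)$. Every procedure that selects $s$ variables has $\sup_{\Gamma_f}E\mathcal L(\hat S)\ge\rho_r(f)-o(1)$.*

The obstruction thus affects which variables are found, as well as the weights assigned to them.

## 8. Examples

Let $s$ be fixed. Table 1 lists the necessary and sufficient conditions given by Theorem 4.

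**Table 1.** Conditions for HDLSS consistent estimation, with $\lambda\ge0$ fixed.

| Ranking vector | Order | $C_d=1$ | $d=O(nC_d)$ |
|---|---|---|---|
| $(\Sigma+\lambda I)^{-1}\alpha$ | 1 | $n\gg\log d$ | $n\gg\log d$ |
| $\Sigma\alpha$ | 2 | $n^2\gg d\log d$ | $n\gg\log d$ |
| $\Sigma^{-2}\alpha$ | 3 | $n^2\gg d\log d$ | $n^2\gg d\log d$ |
| $\Sigma^2\alpha$ | 4 | $n^3\gg d^2\log d$ | $n^2\gg d\log d$ |
| $(\Sigma+\lambda I)^{-1/2}\alpha$ | $\infty$ | $n=d^{1-o(1)}$ | $n=d^{1-o(1)}$ |

Now let $d\asymp n^\beta$ for any $\beta>1$, and put $j=\lceil1/(\beta-1)\rceil$. Theorem 2 applies with $r=2j-1$ if $C_d=1$, and with $r=2j$ if $d=O(nC_d)$. The limiting angle is therefore a step function of $\beta$.

When $\beta\ge2$ and $C_d=1$, we have $r=1$, so $P$ is affine and $Q$ is constant. In this range an $\ell_1$-penalized discriminant vector of ridge type attains the limiting minimax angle for every filter.

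## 9. Discussion

The two vectors produced by canonical correlation analysis behave very differently in an HDLSS setting. A vector $b$ with boundedly many nonzero entries can be estimated when $d$ is nearly exponential in $n$. An equally sparse $p$ requires $d$ to be nearly linear in $n$. The empirical preference in [14] for ranking by the naive version of $b$ thus has a theoretical counterpart for the full vectors.

Our results keep $K$ fixed and assume exact sparsity, and the estimator uses $K$, $s$ and $C_d$. The parameter space does not prescribe the diagonal of $\Sigma$, so the exact constants for scores based on the correlation matrix may differ. We have not determined the limiting angle in the transition windows $\varepsilon_{r+1}\asymp1$.

## Appendix

We use Bernstein's inequality, Gaussian concentration and standard nets, for which see [15]. We also use the following fact from the same source. For $a\le N$, the singular values of an $a\times N$ standard normal matrix lie within $\sqrt a+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ of a matrix are the operator and Frobenius norms. Constants $c,C>0$ may change between occurrences.

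### A.1. Upper bounds

**Proof of Lemma 1.** With $P=2$, condition (1) reads $(1-Qg/2)^2\le\rho$. A small positive constant $Q$ gives $\rho_r<1$, and Weierstrass' theorem gives $\rho_r\downarrow0$.

If $r\ge r(f)$, write $f=Q/P$ in lowest terms. Then $P$ has no zero in $[1,K]$, and a multiple of $(P,Q)$ satisfies (1) with $\rho=0$.

If $r<r(f)$, then $\|P-Qg\|_\infty$ is a norm on the finite-dimensional space $\mathcal P_r$. Hence (1) implies
$$\|P\|_\infty^2+\|Q\|_\infty^2\le C\rho\|P\|_\infty .$$
Since $\|P\|_\infty\ge1$, we get $\rho\ge1/C$. The same inequality bounds $(P,Q)$ when $\rho\le1$, so the infimum is attained. ∎

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_r$ and $t=C_1s\log d$, with $C_1$ large. For small $\varepsilon$, the number $t$ is at most the group size. For fixed vectors $u$ and $y$, with probability at least $1-Ce^{-t}$,
$$|u^T(S_i-\Sigma)y|\le C\sqrt{t/n}\,\|u\|\|y\|,\qquad\|S_iy\|\le C\sqrt{d/n}\,\|y\| .$$
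The first bound is Bernstein's inequality. For the second, the data matrix of the group has norm $O(\sqrt d)$, and it maps $y$ to a vector of norm $O(\sqrt n\|y\|)$.

Apply these bounds conditionally to the terms of
$$S_1\cdots S_j-\Sigma^j=\sum_{i=1}^j\Sigma^{i-1}(S_i-\Sigma)S_{i+1}\cdots S_j .$$
For fixed unit vectors $u,y$ and $1\le j\le k$, this gives
$$|u^T(S_1\cdots S_j-\Sigma^j)y|\le C\sqrt{t/n}\,(d/n)^{(j-1)/2}.$$
Given the $S_i$, the variable $u^TS_1\cdots S_j(\hat\alpha-\alpha)$ is centered normal with variance at most $C\|S_j\cdots S_1u\|^2/n$. It is therefore bounded by $C\sqrt{t/n}\,(d/n)^{j/2}$ with probability at least $1-Ce^{-t}$.

Take a union bound over $1/4$-nets of the unit spheres on all supports of size $s$. These nets have at most $(9d)^s$ points in total. The bounds then hold for all $s$-sparse unit vectors. By sorting its entries, any vector $u$ can be written as a sum of $s$-sparse vectors whose norms add up to at most $\|u\|_*$. Hence, with probability at least $1-C/d$, for all $u$ and $w$,
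$$\begin{aligned}
|u^T(\hat P-P(\Sigma))w|&\le C\varepsilon\|u\|_*\|w\|_*,\\
|u^T(\hat Q\hat\alpha-Q(\Sigma)\alpha)|+|u^T(\hat\alpha-\alpha)|&\le C\varepsilon\|u\|_*\|\alpha\| .
\end{aligned}\tag{6}$$

We have $q^T\alpha\ge\|q\|^2\min g$ and $\|\alpha\|\le\|q\|\max g$. For small $\varepsilon$, (6) therefore gives
$$\tfrac12\|q\|\min g\le\hat a\le2\|q\|\max g .$$
So $q$ is feasible in (5), and $\|\hat q\|_*\le C\|q\|$.

Put $v=q-\hat q$ and $\lambda=C_0\varepsilon\hat a/\sqrt s$. Stationarity in the direction $v$ gives
$$v^T\{\tfrac12(\hat P+\hat P^T)\hat q-\hat Q\hat\alpha\}+\lambda(\|q\|_1-\|\hat q\|_1)\ge0 .$$
Sparsity of $q$ gives $\|q\|_1-\|\hat q\|_1\le2\sqrt s\|v\|-\|v\|_1$. Combining these with (3) and (6),
$$\|v\|^2\le\rho_r\|q\|^2+\lambda(2\sqrt s\|v\|-\|v\|_1)+C\varepsilon\|q\|(\|v\|+s^{-1/2}\|v\|_1).$$
For large $C_0$ the total coefficient of $\|v\|_1$ is negative. Thus $\|v\|^2\le\rho_r\|q\|^2+C\varepsilon\|q\|\|v\|$, which proves the theorem. ∎

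### A.2. A least favourable matrix

The next lemma is the dual of (1). It plays the role that moment matching plays for polynomial approximation in [12].

**Lemma A.1.** *Let $r\ge0$ and $0<\rho<\rho_r(f)$. There are a symmetric matrix $B$ with eigenvalues in $(1,K)$ and a constant $C$ with the following property. For each $\eta\in(0,1]$, there are orthonormal vectors $e_1,e_2$ and an angle $\phi\in(0,\pi/2)$ with $\sin\phi\ge\eta\sqrt\rho$ such that*
$$\alpha_0=g(B)(e_1\cos\phi+e_2\sin\phi),\qquad\alpha_h=\alpha_0-(e_1^T\alpha_0)e_1$$
*satisfy, for all $j\ge0$,*
$$|e_2^TB^je_1|\le C\eta K^j\,1\{j>k\},\qquad|e_2^TB^j\alpha_h|\le C\eta K^j\|\alpha_h\|\,1\{j>l\}. \tag{7}$$

**Proof.** Let $\mathcal H$ be the convex hull of the points
$$\Big(z^2-\rho y^2,\ \big(x^jz(y-z)\big)_{0\le j\le k},\ \big(x^jg(x)zy\big)_{0\le j\le l}\Big),\qquad 1<x<K,\quad y^2+z^2=1 .$$
We claim that $\mathcal H$ meets the ray $\{(t,0,0):t\ge0\}$. Otherwise, separation gives a nonzero triple $(a,P,Q)$, with $a\ge0$ and $(P,Q)\in\mathcal P_r$, such that
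$$a(z^2-\rho y^2)+P(x)z(y-z)-Q(x)g(x)zy\le0$$
for all $y,z$ and, by continuity, all $x\in[1,K]$. If $a=0$, this forces $P=Qg$, so $\rho_r=0$. If $a>0$, division by $a$ gives (2), so $\rho_r\le\rho$. Both conclusions are false.

Write a point of the intersection as a finite convex combination with weights $\pi_i$. Put $B_*=\operatorname{diag}(x_i)$, $q_*=(\sqrt{\pi_i}y_i)$, $v_*=(\sqrt{\pi_i}z_i)$ and $u_*=q_*-v_*$. Then $\|v_*\|^2\ge\rho\|q_*\|^2$, and
$$v_*^TB_*^ju_*=0\quad(j\le k),\qquad v_*^TB_*^jg(B_*)q_*=0\quad(j\le l). \tag{8}$$
Since $\|q_*\|^2+\|v_*\|^2=1$ and $u_*\perp v_*$, both $v_*$ and $q_*$ are nonzero. Also $u_*\ne0$, because $g(B_*)$ is positive definite. Rescale so that $\|q_*\|=1$.

As $\rho_r>0$, the filter is nonconstant. Choose $x',x''\in(1,K)$ with $g(x')\ne g(x'')$, and put
$$B=\operatorname{diag}(x',x'')\oplus B_*,\qquad u=\Big(\sqrt{(1-\eta^2)/2}\,(1,1),\ \eta u_*\Big),\qquad v=(0,0,\eta v_*).$$
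Take $e_1=u/\|u\|$, $e_2=v/\|v\|$ and $\sin\phi=\|v\|$.

Since $\|u\|\ge\|u_*\|$ and $l\le k$, (8) gives (7) apart from the factor $\|\alpha_h\|$. As $\eta\to0$, $\|\alpha_h\|$ has a positive limit, because $g(x')\ne g(x'')$. This proves (7) for $\eta$ below some $\eta_0>0$. For $\eta\ge\eta_0$, use $|e_2^TB^j\alpha_h|\le K^j\|\alpha_h\|$. ∎

### A.3. Comparison of randomly rotated models

In this subsection $\gamma=n/N\to0$, and statements hold for all large $n$.

A *block* is a matrix $I\le B\le KI$ on $\mathbb R^{L_o}\oplus\mathbb R^{L_h}$, where both dimensions are fixed. We call the summands *observed* and *hidden*, and index submatrices by $o$ and $h$. The *moments* of $B$ are $M_j=(B^j)_{oo}$. For an $N\times L_h$ matrix $U$, put
$$\tilde U=I\oplus U,\qquad B_U=I+\tilde U(B-I)\tilde U^T .$$

Draw $U$ uniformly among matrices with orthonormal columns. Let $\mathbb H_N(B)$ be the marginal law of $n$ rows that are independent $N(0,B_U)$ given $U$. Let $\mathbb H_N(B,\mu)$ be the law when there is one further row, with distribution $N(\tilde U\mu,B_U)$.

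For $\Lambda\ge0$, write $\mathbb P\lhd_\Lambda\mathbb Q$ if
$$\mathbb P\varphi\le Ce^{C\Lambda}(\mathbb Q\varphi+e^{-n})^c\qquad\text{for all measurable }0\le\varphi\le1 .$$
Here $C$ and $c\in(0,1]$ depend only on $K$ and the block dimensions. Write $\mathbb P\simeq\mathbb Q$ if $\lhd_0$ holds in both directions.

The relation $\lhd_\Lambda$ is transitive, and it is preserved by a common Markov kernel. By Jensen's inequality, it is also preserved by mixing over a common distribution. We have $\mathbb P\simeq\mathbb Q$ if their total variation distance is $O(e^{-n})$. By Cauchy–Schwarz, the same holds if $d\mathbb P/d\mathbb Q\propto e^h$ with $\mathbb Qe^{2|h|}\le C$.

Consider two normal laws with a common mean and covariances $\Sigma_1,\Sigma_2\ge I/2$, where $\|\Sigma_1-\Sigma_2\|\le1/4$. With $E=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}-I$, the second moment of their likelihood ratio is
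$$\det(I-E^2)^{-1/2}\le\exp(4\|\Sigma_1-\Sigma_2\|_F^2). \tag{9}$$

**Lemma A.2.** *Let $\Sigma_1(\omega),\Sigma_2(\omega)\ge I$ be random. Suppose that $R=\|\Sigma_1-\Sigma_2\|_F$ satisfies $\Pr(R^2>Ct/N)\le Ce^{-t}$ for $0\le t\le n$. Given $\omega$, draw at most $n+1$ independent normal rows with covariance $\Sigma_i(\omega)$ and with means that do not depend on $i$. Then the two joint laws of $\omega$ and the rows are related by $\simeq$.*

**Proof.** The event $\{R^2\le Cn/N\}$ fails with probability $O(e^{-n})$. On this event (9) applies. The expectation of $e^{4(n+1)R^2}$ over the event is bounded, since $\gamma\to0$. Apply Cauchy–Schwarz. ∎

The next proof tilts the prior so as to cancel the normalizing constant of the likelihood. A tilt with this purpose is used for quantum states by Fanizza, O'Donnell and Wadhwa [5].

**Lemma A.3.** *There is a constant $A$ with the following property. If two blocks with the same observed dimension satisfy*
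$$\delta:=\sum_{j\ge1}(A\sqrt\gamma)^{j-1}\|M_j-M_j'\|\le1/32,$$
*then $\mathbb H_N(B)\lhd_{n\delta^2}\mathbb H_N(B')$.*

**Proof.** Write the data as $[Y,Z]$, where $Y$ is $n\times L_o$ and $Z$ is $n\times N$. Put
$$F=B^{-1}-I,\qquad\Theta=(1-\gamma)I+\gamma B_{hh}.$$
Let $\nu$ be the possibly infinite measure on triples $(U,Y,Z)$, with $U$ unrestricted, whose Lebesgue density is
$$\exp\Big\{-\tfrac12\big[N\operatorname{tr}(U\Theta U^T)+\|Y\|_F^2+\|Z\|_F^2+\operatorname{tr}([Y,ZU]F[Y,ZU]^T)\big]\Big\}.$$
Put $G=U^TU$. For large constants $A_1$ and $A_2$, define
$$\mathcal U=\{\|G-I\|_F\le A_1\sqrt\gamma\},\qquad\mathcal Z=\{\|ZZ^T/N-I\|\le A_2\sqrt\gamma\}.$$
The calculations below show that both sets have finite measure. Denote the normalized restrictions by $\nu_{\mathcal U}$ and $\nu_{\mathcal Z}$.

*Step 1: conditioning on $U$.* Under $\nu_{\mathcal U}$, the rows given $U$ are independent centered normal vectors with precision $I+\tilde UF\tilde U^T$. Their covariance is at least $I$. It differs from $B_V$, where $V=UG^{-1/2}$, by $O(\|G-I\|_F)$ in Frobenius norm.

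Relative to independent $N(0,1/N)$ entries, the log density of $U$ on $\mathcal U$ is, up to a constant,
$$-\frac n2\operatorname{tr}\{(B_{hh}-I)G\}-\frac n2\log\det\{I+F(I\oplus G)\}.$$
The gradient of the log determinant at $G=I$ is $I-B_{hh}$, so the linear terms cancel. The log density is therefore a constant plus $O(n\|G-I\|_F^2)$.

For independent entries, $\Pr(\|G-I\|_F^2>Ct/N)\le Ce^{-t}$ when $t\le N$, and $V$ is uniform and independent of $G$. Hence the law of $U$ is related by $\simeq$ to the law of independent entries conditioned on $\mathcal U$. By Lemma A.2, the law of the data under $\nu_{\mathcal U}$ is related by $\simeq$ to $\mathbb H_N(B)$.

Given $U$, the covariance of a row of $Z$ is a bounded perturbation of $I$ of rank at most $L_h$. Outside an event of probability $O(e^{-n})$, the matrix $ZZ^T$ is thus within $O(n)$ of a standard Wishart matrix with $N$ degrees of freedom. So $\nu_{\mathcal U}(\mathcal Z^c)=O(e^{-n})$ for large $A_2$. The choice of $A_2$ does not depend on $A_1$ once $\gamma$ is small.

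*Step 2: conditioning on $Z$.* Take a singular value decomposition $Z=\sum_{i\le n}\sqrt{Nt_i}\,a_ib_i^T$, and complete the $b_i$ to an orthonormal basis. Put $y_i=Y^Ta_i$ and $u_i=U^Tb_i$. Under $\nu_{\mathcal Z}$ and given $Z$, the following vectors are independent and centered normal:

- $\sqrt Nu_i$ for $i>n$, with precision $\Theta$;
- $(y_i,\sqrt{Nt_i}\,u_i)$ for $i\le n$, with precision $\Omega(t_i)$, where
$$\Omega(t)=B^{-1}+\big(0\oplus(\Theta/t-I)\big)=B^{-1}+O(\sqrt\gamma).$$

Outside an event of probability $O(e^{-n})$, we have $\sum_{i\le n}\|u_i\|^2=O(\gamma)$ and $\sum_{i>n}u_iu_i^T=I+O(\sqrt\gamma)$. So $\nu_{\mathcal Z}(\mathcal U^c)=O(e^{-n})$ for large $A_1$. Both $\nu_{\mathcal U}$ and $\nu_{\mathcal Z}$ are therefore within $O(e^{-n})$ in total variation of the normalized restriction to $\mathcal U\cap\mathcal Z$.

Relative to a standard normal matrix, $Z$ has density on $\mathcal Z$ proportional to $\exp\sum_i\psi(t_i)$, where
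$$\psi(t)=-\tfrac12\log\{t^{L_h}\det\Omega(t)\}.$$
The derivative of $\psi$ is bounded for $|t-1|\le A_2\sqrt\gamma$. Extend $\psi$ continuously by constants outside this interval. The vector of singular values is 1-Lipschitz in Frobenius norm, so $\sum_i\psi(t_i)$ is a $C\sqrt\gamma$-Lipschitz function of $Z$. By Gaussian concentration, it has bounded exponential moments after centering.

We conclude that $\mathbb H_N(B)\simeq\mathbb G(B)$, where $\mathbb G(B)$ is the following law. The matrix $Z$ is standard normal conditioned on $\mathcal Z$. Given $Z$, the $y_i$ are independent $N(0,\Psi(t_i))$, with $\Psi(t)=(\Omega(t)^{-1})_{oo}$. The same constants $A_1,A_2$ can be used for $B'$.

*Step 3: dependence on the moments.* Write $\Theta/t-I=\beta_0I+\beta_1B_{hh}$, where
$$\beta_0=(1-\gamma)/t-1=O(\sqrt\gamma),\qquad\beta_1=\gamma/t .$$
Woodbury's formula gives
$$\Psi(t)=B_{oo}-B_{oh}(\beta_0I+\beta_1B_{hh})(I+\beta_0B_{hh}+\beta_1B_{hh}^2)^{-1}B_{ho}.$$
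Let $\mathcal M(z)=\sum_{j\ge0}z^jM_j=((I-zB)^{-1})_{oo}$. By the Schur complement formula,
$$\mathcal M(z)^{-1}=I-zB_{oo}-z^2B_{oh}(I-zB_{hh})^{-1}B_{ho}.$$

Choose $A$ so that $|\beta_0z+\beta_1|\le|z|^2/2$ on the circle $|z|=A\sqrt\gamma$. Both zeros of $z^2+\beta_0z+\beta_1$ then lie inside the circle. At these zeros, the divided differences of $1$, $z$ and $z^2/(1-zx)$ are
$$0,\qquad1,\qquad-\frac{\beta_0+\beta_1x}{1+\beta_0x+\beta_1x^2}.$$
Hence
$$\Psi(t)=-\frac1{2\pi i}\oint_{|z|=A\sqrt\gamma}\frac{\mathcal M(z)^{-1}}{z^2+\beta_0z+\beta_1}\,dz .$$
On the circle, $\mathcal M^{-1}$ and $\mathcal M'^{-1}$ have norm at most 2. It follows that $\|\Psi(t)-\Psi'(t)\|\le8\delta$. By (9), the likelihood ratio of $\mathbb G(B)$ to $\mathbb G(B')$ has second moment at most $e^{Cn\delta^2}$, and the lemma follows. ∎

A mean can be handled by adding one observed direction. For $\mu=(\mu_o,\mu_h)$, let $B^+$ be the block $B\oplus1$ whose observed space is spanned by $\mathbb R^{L_o}$ and
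$$\omega_0=(0,\mu_h,\sqrt N)\big/\sqrt{N+\|\mu_h\|^2}.$$

**Lemma A.4.** *Let $B$ and $B'$ be blocks on the same space. If $\mathbb H_{N-1}(B^+)\lhd_\Lambda\mathbb H_{N-1}(B'^+)$, then $\mathbb H_N(B,\mu)\lhd_\Lambda\mathbb H_N(B',\mu)$, with constants independent of $\mu$.*

**Proof.** Take independent variables $\xi\sim N(0,B)$, $\chi\ge0$ with $\chi^2\sim\chi^2_{N-L_h}$, and a Haar orthogonal $N\times N$ matrix $O$. Define vectors in $\mathbb R^N$ by
$$\zeta=(\mu_h+\xi_h,\chi,0,\dots,0),\qquad\zeta_0=(\mu_h,\sqrt N,0,\dots,0),$$
and identify $\omega_0$ with $\zeta_0/\|\zeta_0\|$. By rotation invariance, $\mathbb H_N(B,\mu)$ can be generated as follows. The additional row is $(\mu_o+\xi_o,O\zeta)$, and the centered rows have covariance $\tilde O(B\oplus I)\tilde O^T$, where $\tilde O=I\oplus O$.

Let $T$ be the plane rotation that takes $\omega_0$ to $\zeta/\|\zeta\|$. Then
$$\|T-I\|_F^2\le8\{\|\xi_h\|^2+(\chi-\sqrt N)^2\}/N .$$
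By Lemma A.2, replacing $O$ by $O'=OT$ in the covariance of the centered rows gives a law related to the original by $\simeq$.

In this modified law, $O'$ is Haar and independent of $(\xi,\chi)$, and the additional row is $(\mu_o+\xi_o,\|\zeta\|O'\omega_0)$. Condition on the uniform direction $O'\omega_0$ and rotate it to a coordinate axis. The centered rows then have law $\mathbb H_{N-1}(B^+)$. The modified law is thus the image of $N(0,B)\otimes\mathbb H_{N-1}(B^+)$ under a kernel that does not depend on $B$.

Finally, $N(0,B)\simeq N(0,B')$ by Hölder's inequality, since their likelihood ratios have bounded moments of order $1+1/K$. ∎

### A.4. The lower bound

**Proposition A.5.** *Assume Conditions A–C and $s\log d\le n\le d^{1-c_1}$ for a fixed $c_1>0$. Fix $r\ge0$, $0<\rho<\rho_r(f)$ and $\tau\in(0,1)$. There is $c_*>0$ such that, with $\eta=\min\{1,c_*\varepsilon_{r+1}\}$,*
$$\mathcal A_f\ge(1-o(1))\arcsin\big(\eta\sqrt{(1-\tau^2)\rho}\big).$$

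**Proof.** Take $B,e_1,e_2,\phi,\alpha_0$ from Lemma A.1. We place $e_2$ along an unknown sparse direction, and conceal it among copies of $B$ that carry no mean.

*Step 1: the prior.* Put $M=\lfloor d/n\rfloor$, $m=(s-1)M$ and $N=d-m-1$. Then $m\le d/\log d$, so $\gamma=n/N\asymp n/d$. Decompose $\mathbb R^d=\mathbb R\oplus\mathbb R^m\oplus\mathbb R^N$.

Divide the $m$ middle coordinates into $s-1$ groups of size $M$. Choose one coordinate from each group, uniformly and independently. Let $w\in\mathbb R^m$ equal $(s-1)^{-1/2}$ at these coordinates and zero elsewhere. Complete $w_1=w$ to an orthonormal basis $w_1,\dots,w_m$ of $\mathbb R^m$.

Define linear maps from the space of $B$ into $\mathbb R^d$ as follows.

- $J_1$ sends $e_1$ to the first axis and $e_2$ to $w_1$. It maps $\{e_1,e_2\}^\perp$ into $\mathbb R^N$ by a uniform matrix $V$ with orthonormal columns.
- For $2\le i\le m$, $\bar J_i$ sends $e_2$ to $w_i$. It maps $e_2^\perp$ into $\mathbb R^N$ by an independent matrix $U_i$ with independent $N(0,1/N)$ entries.
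- For $2\le i\le m$, $J_i$ is $\bar J_i$ with $U_i$ replaced by $(I-VV^T)U_i$.

Put
$$\Sigma=I+\sum_{i=1}^mJ_i(B-I)J_i^T,\qquad\mu_0=0,\qquad\mu_1=\alpha=\sqrt{C_d}\,J_1\alpha_0/\|\alpha_0\| .$$
The map $J_1$ is an isometry whose range is orthogonal to the other ranges, so $\Sigma J_1=J_1B$. Therefore
$$q/\|q\|=(\cos\phi,\ w\sin\phi,\ 0), \tag{10}$$
which is $s$-sparse. Since $m=o(N)$, we have $\|[J_2,\dots,J_m]\|\le1+o_P(1)$. As $\|B\|<K$, the parameter lies in $\Gamma_f$ with probability tending to one.

After an orthogonal transformation, the data consist of one row with mean $\sqrt{n_1}\alpha$ and $n-1$ centered rows. We supply one more centered row, and denote the law of the data given $w$ by $\mathbb P_w$.

*Step 2: removing the projections.* Define $\bar\Sigma$ and $\bar{\mathbb P}_w$ by using $\bar J_i$ in place of $J_i$ for $i\ge2$. Then
$$\|\Sigma-\bar\Sigma\|_F\le2K\,\|[\bar J_2,\dots,\bar J_m]\|\,\|V^T[U_2,\dots,U_m]\|_F ,$$
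and hence $E\|\Sigma-\bar\Sigma\|_F^2\le Cm/N$. For covariances at least $I$ and equal means, the normal Kullback–Leibler divergence is at most half the squared Frobenius distance. By convexity,
$$\mathrm{KL}(\mathbb P_w,\bar{\mathbb P}_w)\le Cnm/N\le Cs. \tag{11}$$

*Step 3: a reference law.* Regard $B$ as a block with observed vectors $e_1,e_2$ and mean $\mu=\sqrt{n_1C_d}\,\alpha_0/\|\alpha_0\|$. Then $\bar{\mathbb P}_w$ is the image of $\mathbb H_N(B,\mu)$ under the following kernel $\mathcal K_w$. Draw $U_2,\dots,U_m$, map each row $(y_1,y_2,z)$ to $(y_1,y_2w,z)$, and add independent centered normal noise with covariance
$$\sum_{i\ge2}\{w_iw_i^T+\bar J_i(B-I)\bar J_i^T\}.$$

Compare $B$ with the block $B'=B\oplus B$, which has observed vectors $(e_1,0)$ and $(0,e_2)$ and mean $(\mu,0)$. By (7) with $j=0$, we have $e_2^T\mu=0$. The two means therefore have the same observed part and hidden parts of equal length. Padding $B$ with an identity matrix and rotating its hidden coordinates does not change its law. We may thus apply Lemma A.4.

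The moments of $B^+$ and $B'^+$ agree except in the entries that pair $e_2$ with $e_1$ or with $\omega_0$. These entries vanish for $B'^+$, and they are bounded by (7) for $B^+$. Also
$$\frac{\|\mu_h\|^2}{N+\|\mu_h\|^2}\le\min(1,\gamma C_d).$$
The quantity $\delta$ of Lemma A.3 therefore satisfies
$$n\delta^2\le Cn\eta^2\{\gamma^k+\gamma^l\min(1,\gamma C_d)\}\le Cn\eta^2\min(\gamma^l,C_d\gamma^k)\le\frac{C\eta^2s\log d}{\varepsilon_{r+1}^2}.$$
The second inequality uses $l\in\{k-1,k\}$ and $C_d\ge1$. The third holds because the degrees attached to $r+1$ are $(l+1,k)$.

Put $\Lambda=c_*^2s\log d$. For small $c_*$ we have $\delta\le1/32$, and Lemmas A.3 and A.4 give
$$\mathbb H_N(B,\mu)\lhd_\Lambda\mathbb H_N(B',(\mu,0)).$$

In the latter law, let $V_0$ and $V_1$ be the matrices that embed the hidden parts of the two copies. We may realize $V_1$ as the polar factor of $(I-V_0V_0^T)U_1$, where $U_1$ is independent of $V_0$ and has independent $N(0,1/N)$ entries. Then $\Pr(\|V_1-U_1\|_F^2>Ct/N)\le Ce^{-t}$ for $t\le n$. The second copy carries no mean, so Lemma A.2 allows us to replace $V_1$ by $U_1$.

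Now apply $\mathcal K_w$, and call the resulting law $\mathbb Q$. Its conditional covariance is
$$I+J_0(B-I)J_0^T+\sum_{i=1}^m\bar J_i(B-I)\bar J_i^T .$$
Here $\bar J_1$ is built from $w_1$ and $U_1$, while $J_0$ sends $e_1$ to the first axis and embeds $e_1^\perp$ by $V_0$. The mean depends only on $J_0$.

For any orthogonal $m\times m$ matrix $O$, the last sum is unchanged by $\bar J_i\mapsto\sum_jO_{ij}\bar J_j$. This operation preserves the joint law of the $U_i$, and it can take $(w_i)$ to any orthonormal basis. Hence $\mathbb Q$ does not depend on $w$, and
$$\bar{\mathbb P}_w\lhd_\Lambda\mathbb Q\qquad\text{for every }w. \tag{12}$$

*Step 4: no estimator finds $w$.* Fix a unit vector $z\in\mathbb R^m$ and write $s'=s-1$. At most $4s'/\tau^2$ entries of $z$ exceed $\tau/(2\sqrt{s'})$ in absolute value. If $T$ of these lie in the support of $w$, then
$$z^Tw\le\tau/2+\sqrt{T/s'} .$$
The variable $T$ is a sum of independent indicators with mean at most $4s'/(\tau^2M)$. By Chernoff's bound,
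$$\Pr(z^Tw\ge\tau)\le\Big(\frac{16e}{\tau^4M}\Big)^{\tau^2s'/4}\le e^{-cs\log d}.$$

Now let $\hat z$ be any unit vector computed from the data, and put $\mathcal E=\{\hat z^Tw\ge\tau\}$. Denote the joint laws of $w$ and the data by $\mathbb P$ and $\bar{\mathbb P}$. Average (12) over $w$ and use $s\log d\le n$. For sufficiently small $c_*$, this gives $\bar{\mathbb P}(\mathcal E)\le e^{-c's\log d}$. By (11) and data processing for the indicator of $\mathcal E$,
$$\mathbb P(\hat z^Tw\ge\tau)\le\frac{Cs+\log2}{c's\log d}\longrightarrow0. \tag{13}$$

Given a unit estimator $\hat q$, let $\hat z$ be the direction of its middle component, chosen arbitrarily if that component vanishes. Outside $\mathcal E$, (10) and Cauchy–Schwarz give
$$\cos\angle(\hat q,q)\le(\cos^2\phi+\tau^2\sin^2\phi)^{1/2}.$$
The angle is then at least $\arcsin(\sqrt{1-\tau^2}\sin\phi)$. Since the prior is concentrated on $\Gamma_f$ up to probability $o(1)$, the proposition follows. ∎

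### A.5. Proofs of the remaining results

We first record a consequence of Condition B. Since
$$\varepsilon_r^2\le2(d/n)^{r+1}\,\frac{s\log d}{d}, \tag{14}$$
a positive lower bound on any fixed $\varepsilon_r$ implies $n\le d^{1-c_1}$ for some $c_1>0$.

**Proof of Theorem 2.** If $\|\hat q-q\|\le a\|q\|$ with $a<1$, then $\angle(\hat q,q)\le\arcsin a$. So Theorem 1 gives the upper bound.

For the lower bound we may assume $\rho_r>0$. The hypotheses of Proposition A.5 follow from $\varepsilon_r\to0$, $\varepsilon_{r+1}\to\infty$ and (14). Eventually $\eta=1$. Let $\rho\uparrow\rho_r$ and $\tau\downarrow0$. ∎

**Proof of Theorem 3.** Put $r=r(f)$. By Lemma 1, $\rho_r=0<\rho_{r-1}$. Theorem 1 gives the upper bound, since $1/d\le\varepsilon_r$.

For the lower bound, replace $s$ by $\min\{s,\lfloor n/\log d\rfloor\}$. This can only shrink $\Gamma_f$, and it changes $\min\{1,\varepsilon_r\}$ by a bounded factor. Apply Proposition A.5 with $r-1$. ∎

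**Proof of Theorem 4.** For rational $f$, sufficiency follows from Theorem 1. If $\varepsilon_{r(f)}$ is bounded below along a subsequence, then (14) and Theorem 3 rule out consistency.

Let $f$ be non-rational. If $\log n/\log d\to1$, then (14) gives $\varepsilon_r\to0$ for every $r$. Hence $\limsup\mathcal A_f\le\arcsin\sqrt{\rho_r}$ for every $r$, and these bounds tend to zero.

Otherwise, $n\le d^{1-c_1}$ along a subsequence. Restrict to $s=2$, and choose a fixed $r$ so large that $\varepsilon_{r+1}\to\infty$ along it. Since $\rho_r>0$, Proposition A.5 rules out consistency. ∎

**Proof of Corollary 5.** Condition C gives $\varepsilon_1\to0$, and it gives $\varepsilon_2\to0$ when $d=O(nC_d)$. Sufficiency follows from Theorem 1.

For necessity take $d=n^2$. Theorem 2 applies with $r=1$ if $C_d=1$, and with $r=2$ if $C_d=d$. Now use Lemma 1. ∎

**Proof of Theorem 6.** Put $D=r+1$ and $y_0=K^{-1/2}$. As $(P,Q)$ ranges over $\mathcal P_r$, the polynomial $e(y)=P(y^2)-yQ(y^2)$ ranges over all real polynomials of degree at most $D$. For $\rho>0$, condition (1) becomes
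$$e(y)^2\le2\rho\{e(y)+e(-y)-2\}.$$
Substituting $e=\rho(1+E)$ and rescaling $y$, we obtain
$$\frac4{\rho_r}=3+\sup_{\deg E\le D}\ \min_{y_0\le y\le1}\{2E(-y)-E(y)^2\}. \tag{15}$$

*An auxiliary cubic.* Let $w_1(z),w_2(z),w_3(z)$ be the roots of
$$w^3-(3-t)w^2+(3+t)w-1=(w-1)^3+t(w^2+w),\qquad t=6\sqrt3\,z .$$
Their product is 1, and replacing $z$ by $-z$ inverts them. The discriminant is $t^2(t^2-108)$.

For $y\ge0$, define $\vartheta(y)\ge0$ by
$$\frac{\sinh^3\vartheta}{\cosh\vartheta}=\frac{3\sqrt3}2\,y .$$
The left side equals $\frac12\sinh2\vartheta-\tanh\vartheta$, which is increasing and convex. So $\vartheta$ is increasing and concave, and hence subadditive. The inequalities $\sinh a\le1.2a$ on $[0,1]$ and $\sinh^3a\ge a^3\cosh a$ on $[0,\infty)$ give
$$\vartheta(y)\ge y^{1/3}\quad(0\le y\le1),\qquad\vartheta(y)\le\sqrt3\,(y/2)^{1/3}\quad(y\ge0). \tag{16}$$

At $z=y>0$, one root is $e^{-2\vartheta(y)}$. If $y\le1$, the other two are conjugate and have modulus $e^{\vartheta(y)}$. If $y>1$, they are real and less than $-1$.

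*Upper bound.* By Newton's identities, $F(z)=\sum_iw_i(z)^D$ is a real polynomial of degree at most $D$. It is the restriction to a line of a Chebyshev polynomial in two variables; see [6, 11]. For $0\le y\le1$ put $W=e^{D\vartheta(y)}\ge1$. Then
$$|F(y)|\le2W+W^{-2},\qquad F(-y)\ge W^2-2/W .$$
With $E=F/4$, it follows that $2E(-y)-E(y)^2\ge W^2/4-21/16$. By (15), $\rho_r\le16e^{-2D\vartheta(y_0)}$, and (16) gives the stated bound.

*Lower bound.* Put $h(z)=\log\max_i|w_i(z)|$. This function is continuous, and $h(z)\ge\log|z|-C$ for large $|z|$. Also $h(y)=\vartheta(y)$ on $[0,1]$, and $h(-y)=2\vartheta(y)$ for $y\ge0$.

We claim that $h$ is harmonic off $[0,1]$. If two roots have equal modulus, write them as $\zeta e^{\pm i\omega}$ with $\omega$ real. The third root is $\zeta^{-2}$. The identity $\sum_i(w_i+w_i^{-1})=6$ shows that $a=\zeta+\zeta^{-1}$ solves
$$a^2+2a\cos\omega-8=0 .$$
Thus $a$ is real with $|a|\ge2$, and so $\zeta$ is real. The cubic then has real coefficients and nonpositive discriminant, which means $z\in[-1,1]$. For $z\in[-1,0)$ the tied roots are the two smaller ones. Off $[0,1]$ the largest root is therefore unique and simple, and the claim follows.

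Put $H(z)=h((z-y_0)/(1-y_0))$ and $h_0=H(-y_0)$. Subadditivity of $\vartheta$ gives
$$H(-y)-2H(y)\le h_0\qquad(y_0\le y\le1).$$

Let $E$ have a positive minimum in (15), and put $u=\log|E/2|$. Then $2u(y)\le u(-y)$ on $[y_0,1]$. Let $a_*$ be the maximum of $u-DH$ on this interval, attained at $y_*$. The function $u-DH$ is subharmonic off the interval and bounded above near infinity. By the maximum principle, $u\le DH+a_*$ everywhere. Consequently
$$2a_*+2DH(y_*)=2u(y_*)\le u(-y_*)\le DH(-y_*)+a_* ,$$
so $a_*\le Dh_0$.

The minimum in (15) is at most $2E(-y_0)\le4e^{2Dh_0}$. Hence $\rho_r\ge\frac47e^{-2Dh_0}$. Finally, (16) gives $h_0\le2\sqrt3(\sqrt K-1)^{-1/3}$, and $4\sqrt3<7$. ∎

**Proof of Theorem 7.** Put $z=\Sigma^{-1/2}\alpha$ and $F=\Sigma f(\Sigma)$. Kantorovich's inequality gives
$$\frac{q^T\alpha}{\sqrt{q^T\Sigma q}}=\frac{z^TFz}{\|Fz\|}\ge\Delta_*:=\frac{2\Delta\sqrt{\kappa_f}}{1+\kappa_f}. \tag{17}$$

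*Upper bound.* Let $\hat\Sigma$ be the pooled covariance matrix. Let $\hat w$ maximize $w^T\hat\alpha/(w^T\hat\Sigma w)^{1/2}$ over $s$-sparse unit vectors, and classify by the sign of $\hat w^T\{X-(\hat\mu_1+\hat\mu_0)/2\}$.

By the net argument used for (6), both $w^T(\hat\mu_j-\mu_j)$ and $w^T(\hat\Sigma-\Sigma)w$ are $o_P(1)$, uniformly in such $w$ and in $\theta$. Since $q/\|q\|$ is a candidate, the expected error is at most $\Phi(-\Delta_*/2)+o(1)$.

*Lower bound.* Equality in (17) is attained in two dimensions, with eigenvalues at a maximizer and a minimizer of $xf(x)$. Choose coordinates in this plane so that $q$ lies on the first axis. Embed the second axis along a uniform unit vector $u\in\mathbb R^{d-1}$, give all remaining directions variance $K$, and take $\mu_0=0$. The resulting parameter lies in $\Gamma_f(\Delta)$.

Let $\mathbb Q_j$ be the law under which $X_1$ has its class $j$ distribution and the remaining coordinates $X_{-1}$ are independent $N(0,K)$, independently of $X_1$. The Bayes error for $\mathbb Q_0$ against $\mathbb Q_1$ is $\Phi(-\Delta_*/2)$.

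The true class $j$ law has a density $L_u=\ell_j(X_1,u^TX_{-1})$ with respect to $\mathbb Q_j$. This density is square integrable. Indeed, let $\sigma^2$ and $\sigma_1^2$ be the residual and explained variances of the second planar coordinate given the first. Square integrability is equivalent to $2\sigma_1^2<2K-\sigma^2$, which holds because $\sigma_1^2+\sigma^2\le K$ and $\sigma^2>0$.

Given $X_1$, the variable $L_u-1$ has mean zero under $\mathbb Q_j$. Its Hermite expansion therefore gives
$$|\mathbb Q_j\{(L_u-1)(L_{u'}-1)\}|\le C|u^Tu'| .$$

Fix $\tau>0$, an integer $M>2C/\tau^2$ and a function $0\le\varphi\le1$. Consider the set of $u$ with $\mathbb Q_j\{(L_u-1)\varphi\}>\tau$. It cannot contain $M$ points with all pairwise $|u^Tu'|\le1/M$, since the average of their functions $L_u-1$ would have norm less than $\tau$. The set is thus covered by $M$ double caps $\{u:|u^Tu'|>1/M\}$, and it has measure at most $e^{-cd}$. The same argument applies to values below $-\tau$.

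The training sample has Kullback–Leibler divergence $O(n)$ from a sample drawn from $\mathbb Q_0$ and $\mathbb Q_1$, which is independent of $u$. As in (13), the probability that $u$ lies in one of the exceptional sets of the fitted rule is $O(n/d)\to0$. Every rule therefore has average error at least $\Phi(-\Delta_*/2)-\tau-o(1)$. Let $\tau\downarrow0$. ∎

**Proof of Corollary 8.** Pair each omitted index $i$ in the support of $q$ with a distinct selected index $j$ outside the support. Since $|\hat q_i|\le|\hat q_j|$ and $q_j=0$,
$$|q_i|\le|q_i-\hat q_i|+|\hat q_j-q_j| .$$
Thus $\mathcal L(\hat S)\le2\|\hat q-q\|^2/\|q\|^2$, and Theorem 1 gives the upper bound.

For the lower bound assume $\rho_r>0$, and use the prior of Proposition A.5, for which eventually $\eta=1$. Apply (13) to the normalized indicator of the selected middle coordinates. With probability tending to one, at most $\tau s\le2\tau(s-1)$ selected variables lie in the support of $w$. By (10), $\mathcal L(\hat S)\ge(1-2\tau)\rho$ on this event. Let $\rho\uparrow\rho_r$ and $\tau\downarrow0$. ∎
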